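\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathptmx}
\usepackage{microtype}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\wG}{\widehat{G}}
\newcommand{\tbest}{t_{\rm best}}
\newcommand{\trand}{t_{\rm rand}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\rm op}}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Regarding the Tightness of the Alon--Roichman Theorem}
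\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that random elements of a finite group $G$ improve on the Alon--Roichman bound of $O(\log |G|)$ expanding generators whenever any elements do. If some $s$ elements average to operator norm at most $1/2$ in every nontrivial irreducible representation, then so, with probability close to $1$, do $O(s^{1/6}(\log|G|)^{5/6}(\log\log|G|)^{12})$ uniformly random elements. The same bound holds with $s = k\log q$ if $G$ has $k$ generators and the abelianizations of its normal subgroups have exponent at most $q$, where $q \ge 2$. The proof uses the classification of finite simple groups.
\end{abstract}

\section{Introduction}

Elements $g_1,\ldots,g_t$ of a finite group $G$ yield an expanding Cayley graph when
\begin{equation}
\label{eq:lambda}
\lambda(\rho) = \opnorm{\frac1t \sum_{i=1}^t \rho(g_i)}
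\end{equation}
is bounded away from $1$ for all nontrivial irreducible representations $\rho$. Alon and Roichman~\cite{AR94} proved that $O(\log|G|)$ random elements achieve this in every group. A constant number suffice in $\mathrm{SL}_2(\F_p)$ and in other highly quasirandom groups~\cite{BG08,BGGT15,Sab26}. For general groups, the refinements in~\cite{LR04,LoS04,CM08} improve the constant and replace $\log|G|$ by $\log\sum_\rho \dim\rho$, which is at least $\frac12\log|G|$.

Wigderson conjectured that a constant number of random elements suffice for any single $\rho$. This would have lowered the bound to the logarithm of the number of irreducible representations. Moore and Russell~\cite{MR10} disproved the conjecture by showing that one representation can require $\Omega(\log\log|G|)$ random elements. We take up the question behind it: for which groups can the Alon--Roichman bound be improved?

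Let $\tbest(G)$ be the least $t$ for which some $g_1,\ldots,g_t$ have $\max_{\rho\ne1}\lambda(\rho)\le1/2$. Let $\trand(G)$ be the least $t$ for which independent uniform elements have $\Exp\max_{\rho\ne1}\lambda(\rho)\le1/2$. Clearly $\tbest\le\trand$. Lubotzky and Weiss~\cite{LW93} asked whether expansion is independent of the choice of generators, and it is not~\cite{ALW01}. Indeed, there are powers of alternating groups for which $\tbest$ is bounded and $\trand$ is not~\cite{BK25,Jez26}. For generation alone, random elements are never far behind: if $\gen(G)$ is the least size of a generating set, then $O(\gen(G)+\log\log|G|)$ of them suffice~\cite{Lub02,DL03}. For expansion, we know of no earlier general bound on $\trand$ in terms of $\tbest$ that improves on $O(\log|G|)$.

We prove that every finite group with $|G|\ge4$ satisfies
\begin{equation}
\label{eq:intro}
\trand(G) = O\!\left(\tbest(G)^{1/6}(\log|G|)^{5/6}(\log\log|G|)^{12}\right)
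\quad\text{and}\quad
\frac{\trand(G)}{\log|G|} = O\!\left(\Bigl(\frac{\tbest(G)}{\log|G|}\Bigr)^{1/84}\right).
\end{equation}
Thus the Alon--Roichman bound is tight for random elements exactly when it is tight for the best ones. This holds whether tightness is measured up to a constant factor or up to a factor $(\log|G|)^{o(1)}$.

In both bounds, $\tbest(G)$ may be replaced by $\gen(G)\log q(G)$. Here $q(G)$ is the least integer $q\ge2$ such that $N/[N,N]$ has exponent at most $q$ for every normal subgroup $N$. In particular, $(\log|G|)^{5/6+o(1)}$ random elements expand whenever $\gen(G)$ and $\log q(G)$ are $(\log|G|)^{o(1)}$. One such family is $\Z_2\wr\Z_2^m$. These groups have $|G|^{1-o(1)}$ irreducible representations, so for them even the bound that Wigderson hoped for would give no improvement.

The difficulty is that $G$ can have very many representations of low dimension, each of which fails to expand too often for a union bound. Our strategy is to attach to each such $\rho$ a permutation representation $\pi_\rho$ of a simpler quotient of $G$, and to study the random variable
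\[
\lambda(\rho)-\lambda(\pi_\rho)\,.
\]
We show that its upper tail is exponentially small in $tR(\rho)$, for a parameter $R(\rho)$ which we call the \emph{width}. We then show that there are few representations of small width. The coefficient of $\lambda(\pi_\rho)$ is exactly $1$, so the errors only add up as we pass to simpler and simpler quotients. Representations of high dimension are handled directly.

\paragraph{Notation}
We write $\wG$ for the set of irreducible unitary representations of $G$, and $d_\rho$ and $\chi_\rho$ for the dimension and character of $\rho$. We also use~\eqref{eq:lambda} for reducible representations, with $\lambda=0$ in dimension zero. Throughout, $g_1,\ldots,g_t$ are independent and uniform in $G$, $\log$ is to base $2$, and $n=\log|G|$. The letters $C$ and $c$ denote positive absolute constants, and $C_\eps$ a constant depending only on $\eps$. Their values may change from line to line.

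\section{Two tail bounds}

Fix a nontrivial $\rho\in\wG$ of dimension $d$. For a fourth root of unity $z$ and a set $I\subseteq\{1,\ldots,t\}$, put
\[
Y_i=\tfrac12\bigl(z\rho(g_i)+\bar z\rho(g_i)^*\bigr)\,,\qquad H_I=\sum_{i\in I}Y_i\,,\qquad H=\sum_{i=1}^t Y_i\,.
\]
The $Y_i$ are Hermitian, with norm at most $1$.

\paragraph{High dimension}
We first show that, with overwhelming probability, few eigenvalues of $H_I$ are large. Let $\norm{H}_{2k}=(d^{-1}\tr H^{2k})^{1/2k}$ be the normalized Schatten norm. As in~\cite{AR94}, we use the fact that a word is uniformly distributed if some letter occurs in it exactly once.

\begin{lemma}
\label{lem:bulk}
Let $0<\delta<1$ and let $k\ge1$ be an integer. If $|I|\ge C_\delta k$ and $\log d\ge C_\delta k\log 2k$, then
\[
\Pr\bigl[\norm{H_I}_{2k}>4\delta|I|\bigr]\le 2^{|I|}d^{-\delta^2|I|}\,.
\]
\end{lemma}

\begin{proof}
Let $b_0=\lceil 3k/\delta^2\rceil$, and split $I$ into batches with sizes between $b_0$ and $2b_0$. Consider a batch $J$ of size $b$, and words $w$ of length $2k$ in the $g_j^{\pm1}$ with $j\in J$. Call $w$ \emph{exceptional} if $|\chi_\rho(w)|>\delta^{2k}d$, and call an index a \emph{singleton} of $w$ if it occurs exactly once. As long as some exceptional word in the remaining indices has a singleton, delete one such singleton from $J$. Call the batch \emph{bad} if this process lasts for at least $m=\lceil\delta b\rceil$ steps.

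In a bad batch there are exceptional words $w_1,\ldots,w_m$ with singletons $j_1,\ldots,j_m$, where $j_a$ does not occur in $w_{a+1},\ldots,w_m$. There are at most $(2b)^{(2k+1)m}$ choices for these words and indices. Fix one, reveal the elements with other indices, and then reveal $g_{j_m},\ldots,g_{j_1}$ in turn. This shows that the values of $w_m,\ldots,w_1$ are independent and uniform. Since $\Exp_g|\chi_\rho(g)|^2=1$, the batch is bad with probability at most
\[
\bigl((2b)^{2k+1}\delta^{-4k}d^{-2}\bigr)^m\le d^{-m}\le d^{-\delta b}\,.
\]

Suppose the batch is not bad, let $J'$ be the set of remaining indices, and expand $d^{-1}\tr H_{J'}^{2k}$. Each sequence of indices with a singleton contributes at most $\delta^{2k}$. The other sequences use at most $k$ distinct indices, so there are at most $\binom bk k^{2k}\le(ebk)^k\le(\delta b)^{2k}$ of them. Hence $\norm{H_{J'}}_{2k}\le2\delta b$. Fewer than $\delta b$ indices were deleted, so $\norm{H_J}_{2k}\le3\delta b$.

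The batches are independent, so the bad ones cover more than $\delta|I|$ indices with probability at most $2^{|I|}d^{-\delta^2|I|}$. When they do not, the triangle inequality gives $\norm{H_I}_{2k}\le4\delta|I|$.
\end{proof}

To pass from few large eigenvalues to none, we use the matrix Chernoff bound~\cite{Tro12}. If $Q_i$ are independent $d\times d$ matrices with $0\preceq Q_i\preceq 1$ and $\opnorm{\sum_i\Exp Q_i}\le\mu$, then for all $a>0$,
\begin{equation}
\label{eq:chernoff}
\Pr\Bigl[\,\Bigl\|\sum_iQ_i\Bigr\|_{\rm op}\ge a\Bigr]\le d\,(e\mu/a)^a\,.
\end{equation}

\begin{proposition}
\label{prop:high}
Let $0<\eps<1$ and $K\ge1$. If $t\ge C_\eps K$ and $\log d\ge C_\eps K\log2K$, then
\[
\Pr[\lambda(\rho)>2\eps]\le C_\eps\, d\,2^{-Kt}\,.
\]
\end{proposition}

\begin{proof}
If $\lambda(\rho)>2\eps$, then for one of the four values of $z$, the matrix $H$ has a unit eigenvector $f$ with eigenvalue $\nu>\eps t$. Fix a partition of $\{1,\ldots,t\}$ into blocks $B$ with $\eps^2t/64\le|B|\le\eps^2t/16$. Let $P_B$ project onto the eigenspaces of $H-H_B$ with eigenvalue at least $\eps t/2$. Since $\norm{(\nu-(H-H_B))f}=\norm{H_Bf}\le|B|$, we have
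\[
\norm{(1-P_B)f}\le\frac{|B|}{\eps t/2}\le\frac\eps8\,,
\qquad\text{and so}\qquad
\inner{Y_if}{f}\le\norm{P_B\,\rho(g_i)f}+\frac\eps8\,.
\]
Some block satisfies $\inner{H_Bf}{f}>\eps|B|$. For this block, Cauchy--Schwarz gives
\begin{equation}
\label{eq:block}
\Bigl\|\sum_{i\in B}\rho(g_i)^*P_B\,\rho(g_i)\Bigr\|_{\rm op}\ge\frac{\eps^2|B|}4\,.
\end{equation}

It remains to bound the probability of~\eqref{eq:block} for fixed $z$ and $B$. Apply Lemma~\ref{lem:bulk} to the complement of $B$, with $\delta=\eps/16$ and $k=\lceil C_\eps K\rceil$. Except with probability $2^td^{-\delta^2t/2}\le2^{-Kt}$, we have $\norm{H-H_B}_{2k}\le\eps t/4$, and therefore $p=d^{-1}\tr P_B\le4^{-k}$. Now condition on the elements outside $B$, which determine $P_B$. The summands in~\eqref{eq:block} are then independent, and by Schur's lemma each has expectation $p$ times the identity. By~\eqref{eq:chernoff}, the event~\eqref{eq:block} has conditional probability at most $d\,(4ep/\eps^2)^{\eps^2|B|/4}$. This is at most $d\,2^{-Kt}$ if the constant in the choice of $k$ is large enough.
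\end{proof}

\paragraph{The width of a representation}
The \emph{length} $\ell(\Gamma)$ of a finite group $\Gamma$ is the least number of steps in a chain $1=N_0\le N_1\le\cdots\le N_\ell=\Gamma$ of normal subgroups, each factor of which is abelian or a direct product of nonabelian simple groups. Length does not increase on passing to a quotient.

Let $\Gamma=\rho(G)$, and let $E$ be the subgroup generated by the \emph{components} of $\Gamma$, that is, by its quasisimple subnormal subgroups. Then $E$ is perfect and normal, it is the central product of the components, and it commutes with every nilpotent normal subgroup~\cite[\S31]{Asc00}. Take a shortest chain for $\Gamma$. Its first term $N_1$ is either abelian or contained in $E$. We can therefore fix a subgroup $A$, maximal among the abelian normal subgroups of $\Gamma$, such that $N_1\le AE$.

Let $X$ be the set of isomorphism classes of irreducible constituents of $\rho$ restricted to $AE$. For $x\in X$, let $\Pi_x$ project onto the corresponding isotypic subspace. By Clifford's theorem, $G$ permutes these subspaces transitively. Define $\pi_\rho$ to be the representation of $G$ on the functions $X\to\C$ with sum zero. It factors through $\Gamma/AE$, so each of its irreducible constituents $\sigma$ is nontrivial and satisfies
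\begin{equation}
\label{eq:descent}
d_\sigma\le d_\rho\qquad\text{and}\qquad\ell(\sigma(G))<\ell(\rho(G))\,.
\end{equation}

Call $B\subseteq X$ \emph{dissociated} if no tensor product $\bigotimes_{x\in B'}x^{\pm}$ has a nonzero $AE$-invariant vector. Here $B'$ ranges over the nonempty subsets of $B$, and each $x^\pm$ is either $x$ or its complex conjugate. The \emph{width} $R(\rho)$ is the least integer $R$ such that $d_\rho<2^R$ and $X$ has no dissociated subset of size $R$.

\paragraph{Low dimension}
For $L\ge1$, let $\Omega_L$ be the set of positive semidefinite matrices $\omega$ with $\tr\omega\le1$ and $\tr(\omega\Pi_x)\le L/|X|$ for all $x\in X$. The next lemma adapts the usual proof of Rudin's inequality for dissociated sets~\cite{Rud60}. The idea that an orbit of large rank has small bias against a random element appears in~\cite{ALW01,MW04}.

\begin{lemma}
\label{lem:tail}
Let $\omega\in\Omega_L$, let $g$ be uniform in $G$, and let $\xi=\Real\bigl(z\tr(\omega\rho(g))\bigr)$. Then for all $y\ge0$,
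\[
\Exp e^{y\xi}\le\exp\bigl(Cy^2L^2/R(\rho)\bigr)\,.
\]
\end{lemma}

\begin{proof}
By the minimality of $R=R(\rho)$, either $\log2d\ge R$, or $X$ has a dissociated subset $B$ of size $R-1\ge R/2$.

Consider the first case. We have $|\xi|\le1$, and Schur orthogonality gives $\Exp\xi=0$ and $\Exp\xi^2\le1/d$. If $e^y\le\sqrt{2d}$, then $\Exp e^{y\xi}\le1+y^2e^y/2d\le\exp(y^2/\sqrt{2d})$. Otherwise $\Exp e^{y\xi}\le e^y\le\exp(2y^2/\ln2d)$. Either bound suffices.

In the second case, write $\rho(g)=ah$, with $a\in AE$ and $h\in\Gamma$ independent and uniform, and condition on $h$. We have $\Pi_xah=\Pi_xah\,\Pi_{h^{-1}x}$, so Cauchy--Schwarz gives
\[
|\tr(\omega\Pi_xah)|\le\sqrt{\tr(\omega\Pi_x)\tr(\omega\Pi_{h^{-1}x})}\le L/|X|\,.
\]
Thus $\xi=(L/|X|)\sum_xu_x(a)$, where $u_x$ takes values in $[-1,1]$ and is a linear combination of matrix coefficients of $x$ and of its complex conjugate. Each translate $\gamma B$ with $\gamma\in\Gamma$ is dissociated, so $\Exp_a\prod_{x\in B'}u_x(a)=0$ for every nonempty $B'\subseteq\gamma B$. These translates cover $X$ evenly. Put $\beta=yL/|B|$. By Jensen's inequality, and since $e^{\beta u}\le\cosh\beta+u\sinh\beta$ for $|u|\le1$,
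\[
\Exp_ae^{y\xi}\le\Exp_\gamma\Exp_a\prod_{x\in\gamma B}e^{\beta u_x(a)}\le(\cosh\beta)^{|B|}\le\exp\bigl(y^2L^2/2|B|\bigr)\,.\qedhere
\]
\end{proof}

We need a bound for all $\omega\in\Omega_L$ at once, and a net would be far too large. We use instead a standard regret bound from online learning (see, for instance,~\cite{ACHKN18}), whose proof we include.

\begin{lemma}
\label{lem:regret}
For every $\delta>0$ there are $\omega_1,\ldots,\omega_t\in\Omega_L$, with $\omega_i$ depending only on $Y_1,\ldots,Y_{i-1}$, such that
\[
\max_{\omega\in\Omega_L}\tr(\omega H)\le\sum_{i=1}^t\tr(\omega_iY_i)+\frac{\delta t}2+\frac{\ln(d+1)}\delta\,.
\]
\end{lemma}

\begin{proof}
Let $S(\omega)\in[0,\ln(d+1)]$ be the von Neumann entropy of the density matrix $\omega\oplus(1-\tr\omega)$. By the quantum Pinsker inequality, $S$ is $1$-strongly concave in the trace norm $\norm{\cdot}_{\tr}$. Let $\Phi_i$ be the maximum of $\tr(\omega(Y_1+\cdots+Y_i))+S(\omega)/\delta$ over the compact convex set $\Omega_L$, and let $\omega_{i+1}$ be the maximizer. Strong concavity gives, for all $\omega\in\Omega_L$,
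\[
\tr\bigl(\omega(Y_1+\cdots+Y_{i-1})\bigr)+S(\omega)/\delta\le\Phi_{i-1}-\norm{\omega-\omega_i}_{\tr}^2/2\delta\,.
\]
Adding $\tr(\omega Y_i)\le\tr(\omega_iY_i)+\norm{\omega-\omega_i}_{\tr}$, we get $\Phi_i\le\Phi_{i-1}+\tr(\omega_iY_i)+\delta/2$. Now sum over $i$.
\end{proof}

The next proof separates the spread and concentrated parts of a vector, as is common in the analysis of random graphs and their lifts (compare~\cite{BL06}).

\begin{proposition}
\label{prop:low}
Let $0<\eta<1$. If $t\ge C\eta^{-4}\log2d$, then
\[
\Pr[\lambda(\rho)>\lambda(\pi_\rho)+\eta]\le4\cdot2^{-c\eta^6tR(\rho)}\,.
\]
\end{proposition}

\begin{proof}
Set $L=2/\eta$, $\delta=\eta^2/200$, and $M=t^{-1}\sum_i\rho(g_i)$, and take the $\omega_i$ from Lemma~\ref{lem:regret}. Lemma~\ref{lem:tail} applies to $\tr(\omega_iY_i)$ conditioned on $g_1,\ldots,g_{i-1}$. Multiplying these bounds and optimizing $y$, we find
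\[
\Pr\Bigl[\sum_i\tr(\omega_iY_i)>\delta t\Bigr]\le\exp\bigl(-c\delta^2tR(\rho)/L^2\bigr)\le2^{-c\eta^6tR(\rho)}\,.
\]
Assume that this event occurs for none of the four values of $z$.

Call a vector $f$ \emph{flat} if $\norm f\le1$ and $\norm{\Pi_xf}^2\le L/|X|$ for all $x$, so that $ff^*\in\Omega_L$. Since $t\ge2\ln(d+1)/\delta^2$, Lemma~\ref{lem:regret} gives $\Real(z\inner{Mf}f)\le2\delta$ for each $z$. Hence $|\inner{Mf}f|\le3\delta$ for all flat $f$. The flat vectors form a convex set, invariant under $\rho(G)$ and under unit scalars. So if $f$ and $f'$ are flat, then so are $(f+zf')/2$, $Mf$, and $M^*f$. Polarization gives $|\inner{Mf}{f'}|\le12\delta$. Applying this to the pairs $(f,Mf)$ and $(M^*f,f)$, we obtain
\begin{equation}
\label{eq:flat}
\norm{Mf},\ \norm{M^*f}\le\sqrt{12\delta}\le\eta/4\qquad\text{for all flat $f$.}
\end{equation}

Now let $f$ and $f'$ be arbitrary unit vectors. Write $f=f_1+f_2$, where $f_1$ is the sum of those $\Pi_xf$ with $\norm{\Pi_xf}^2>L/|X|$. Then $f_2$ is flat. The function $\phi(x)=\norm{\Pi_xf_1}$ has $\ell^2$ norm at most $1$ and is supported on at most $|X|/L$ points, so its projection onto the constants has norm at most $L^{-1/2}$. Define $f_1'$, $f_2'$, and $\phi'$ in the same way. Then
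\[
|\inner{Mf_1}{f_1'}|\le\frac1t\sum_{i=1}^t\sum_{x\in X}\phi(x)\,\phi'(g_ix)\le\lambda(\pi_\rho)+\frac1L\,.
\]
Finally, $\inner{Mf}{f'}=\inner{Mf_1}{f_1'}+\inner{Mf_2}{f'}+\inner{f_1}{M^*f_2'}$. By~\eqref{eq:flat}, this has absolute value at most $\lambda(\pi_\rho)+\eta$.
\end{proof}

\section{Representations of small width and the main theorem}

We now state our result in full.

\begin{theorem}
\label{thm:main}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. Let $G$ be a finite group with $n=\log|G|\ge2$, and let
\[
s=\min\bigl\{\tbest(G),\ \gen(G)\log q(G)\bigr\}\,.
\]
If
\[
t\ge C_\eps\min\bigl\{s^{1/6}n^{5/6}(\log n)^{12},\ s^{1/84}n^{83/84}\bigr\}\,,
\]
then independent uniform elements $g_1,\ldots,g_t$ of $G$ satisfy
\[
\Exp\Biggl[\max_{1\ne\rho\in\wG}\opnorm{\frac1t\sum_{i=1}^t\rho(g_i)}\Biggr]\le\eps\,.
\]
\end{theorem}

Taking $\eps=1/2$ gives~\eqref{eq:intro}. The first bound is the stronger one when $s$ is polynomially smaller than $n$. The second shows that $\trand=o(\log|G|)$ along any sequence of groups with $\tbest=o(\log|G|)$. We do not expect either exponent to be optimal. For all we know, $\trand(G)=O(\tbest(G)+\log\log|G|)$, in analogy with generation, and our method falls well short of this.

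The proof uses the following published results. The first three rest on the classification of finite simple groups.
\begin{enumerate}
\item[(F1)] There are at most $m^{Ck\log m}$ isomorphism types of $k$-generated groups of order $m$~\cite{Lub01}. Since $\gen(G)\le s$, it follows that $G$ has at most $2^{Csm^2}$ normal subgroups of index at most $2^m$, for every $m\ge1$.
\item[(F2)] The sum $\sum_\sigma d_\sigma^{-2}$ over the irreducible representations of a finite quasisimple group is bounded by an absolute constant~\cite{LS05}. Hence a nonabelian simple group has at most $Cd^2$ irreducible projective representations of dimension at most $d$.
\item[(F3)] If $T$ is a nonabelian finite simple group, then $4$ divides $|T|$, and $\Out(T)$ is solvable of order at most $C\log|T|$. See the tables in~\cite[\S5.1]{KL90}.
\item[(F4)] A solvable group of order $m$ has derived length at most $C\log\log4m$~\cite{Gla89}.
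\item[(F5)] (Jordan's theorem.) A finite subgroup of $\mathrm{GL}_d(\C)$ has an abelian normal subgroup of index at most $2^{Cd^3}$~\cite[Ch.~14]{Isa76}.
\end{enumerate}

Our first lemma limits the number of times that Proposition~\ref{prop:low} must be iterated.

\begin{lemma}
\label{lem:length}
Every $\rho\in\wG$ satisfies $\ell(\rho(G))\le C\min\{(\log n)^2,(\log2d_\rho)^2\}$.
\end{lemma}

\begin{proof}
By (F5), it is enough to show that $\ell(\Gamma)\le C(\log\log4|\Gamma|)^2$ for every finite group $\Gamma$. Suppose that $\Gamma$ has $k\le\log|\Gamma|$ nonabelian composition factors. The socle of $\Gamma$ modulo its solvable radical is a product of $k_1\le k$ nonabelian simple groups, and has trivial centralizer. By (F3), the kernel of the action on these $k_1$ factors is solvable modulo the socle. By (F4), we reach this kernel in $C\log\log4|\Gamma|$ steps. The quotient embeds in $\mathrm{Sym}(k_1)$, whose order is not divisible by $2^{k_1+1}$. By (F3) again, it has at most $k/2$ nonabelian composition factors. So $C\log\log4|\Gamma|$ repetitions exhaust $\Gamma$.
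\end{proof}

Next we describe the image of a nontrivial representation of small width. We keep the notation $\Gamma$, $A$, $E$, $X$ of the previous section. A \emph{weight} is a linear character of $A$ that occurs in $\rho$; the weights form a single $\Gamma$-orbit. A \emph{signed product} of characters $\theta_1,\ldots,\theta_j$ is a character $\prod_i\theta_i^{a_i}$ with $a_i\in\{-1,0,1\}$. Let $D$ be the centralizer of $A$ in $\Gamma$, and note that $AE\le D$.

\begin{lemma}
\label{lem:structure}
Suppose that $R(\rho)\le R$. Then:
\begin{enumerate}
\item[(a)] There are weights $\theta_1,\ldots,\theta_j$, with $j<R$, of which every weight is a signed product. Moreover, $[\Gamma:D]\le2^{R^2}$.
\item[(b)] $AE/A$ is a direct product of at most $R^2$ nonabelian simple groups, of at most $R$ isomorphism types. Each $x\in X$ is nontrivial on at most $R$ components.
\item[(c)] $D/AE$ has order at most $2^{CR^3}$ and exponent at most $2^{CR^2}$.
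\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a maximal set of weights $\theta_1,\ldots,\theta_j$ whose signed products are trivial only when all $a_i=0$. By maximality, every weight is a signed product of them. As $A$ is central in $AE$, it acts by $\theta_i$ in some $x_i\in X$. These $x_i$ form a dissociated set, so $j<R$. The $\theta_i$ have trivial common kernel, so an element that fixes all of them lies in $D$. There are at most $2^R$ weights, which gives $[\Gamma:D]\le2^{R^2}$.

(b) The maximality of $A$ gives $Z(E)\le A$. So $AE/A\cong E/Z(E)$, which has one simple factor for each component. The restriction of $x\in X$ to $E$ is a tensor product of irreducible representations of the components. Each nontrivial factor has dimension at least $2$, so there are at most $R$ of them. Every component acts nontrivially in some $x$, and the members of $X$ are conjugate. Hence the components fall into at most $R$ conjugacy classes.

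If there were more than $R^2$ components, we could choose $x_1,\ldots,x_R$ greedily so that each $x_i$ is nontrivial on a component on which $x_1,\ldots,x_{i-1}$ are trivial. This component is normal in $AE$, so it fixes no nonzero vector of $x_i$. Nor does it fix one in a tensor product whose factor of largest index is $x_i^\pm$. Thus $\{x_1,\ldots,x_R\}$ would be dissociated, a contradiction.

(c) Let $F$ be the Fitting subgroup of $D$. By maximality, $Z(F)=A$. If $F$ had nilpotency class $k\ge3$, the term $\gamma_{k-1}(F)$ of its lower central series would be abelian and not central. Then $A\gamma_{k-1}(F)$ would be an abelian normal subgroup of $\Gamma$ larger than $A$. Therefore $[F,F]\le A$. Let
\[
F_i=\{u\in F:\theta_i([u,v])=1\text{ for all }v\in F\}\,.
\]
The $F_i$ are conjugate in $\Gamma$, are normalized by $D$, and intersect in $A$. Take an irreducible constituent of the restriction of $\rho$ to $F$ on which $A$ acts by $\theta_i$. It is scalar on $F_i$ and its character vanishes elsewhere, so $[F:F_i]$ is the square of its dimension. Hence $[F:F_i]\le2^{2R}$ and $[F:A]\le2^{2R^2}$.

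Let $D_1$ be the subgroup of $D$ acting trivially on $F/A$, and let $D_2$ be the centralizer of $F$ in $D$. We bound the three factors of the chain $D\ge D_1\ge D_2\ge AE$.

The group $D/D_1$ embeds in $\prod_i\Aut(F/F_i)$. This is a product of fewer than $R$ isomorphic groups of order at most $2^{4R^2}$, so it has order at most $2^{4R^3}$ and exponent at most $2^{4R^2}$.

The group $D_1/D_2$ embeds in $\Hom(F/A,A)$. Since $A$ embeds in $(\C^*)^j$, this has order at most $2^{2R^3}$ and exponent at most $2^{2R^2}$.

For the last factor, recall that the generalized Fitting subgroup $FE$ of $D$ contains its centralizer in $D$~\cite[\S31]{Asc00}. This centralizer is therefore $Z(FE)=A$. Also, an automorphism of the perfect group $E$ which is trivial on $E/Z(E)$ is trivial. It follows that $D_2/AE$ embeds in $\Out(E/Z(E))$. Writing $E/Z(E)=T_1\times\cdots\times T_k$, the latter is an extension of $\prod_i\Out(T_i)$ by a subgroup of $\mathrm{Sym}(k)$. By (F3) and (F5), $|\Out(T_i)|\le Cd_\rho^3\le2^{CR}$. By (b), the order of $D_2/AE$ is thus at most $k!\,2^{CRk}\le2^{CR^3}$, and its exponent is at most $\operatorname{lcm}(1,\ldots,k)\,(2^{CR})^R\le2^{CR^2}$.
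\end{proof}

Lemma~\ref{lem:structure} gives no bound on $|A|$. To deal with $A$ we use the full hypothesis on $s$, through a variant of the packing argument of Lubotzky and Weiss~\cite{LW93}. Call a linear character $\psi$ of a normal subgroup of $G$ \emph{$R$-spanned} if there are fewer than $R$ conjugates of $\psi$ of which every conjugate is a signed product.

\begin{lemma}
\label{lem:characters}
Let $m,R\ge1$ be integers. A normal subgroup $N$ of $G$ of index at most $2^m$ has at most $2^{Csm^2R^2}$ linear characters that are $R$-spanned.
\end{lemma}

\begin{proof}
Let $Q=G/N$, which acts on $V=N/[N,N]$. We write $V$ additively, and regard characters as homomorphisms $V\to\mathbb R/\Z$. If $s=\tbest(G)$, let $\Sigma$ be a multiset of $s$ elements whose average has norm at most $1/2$ in every nontrivial irreducible representation. Otherwise let $\Sigma$ be a smallest generating set. In either case $|\Sigma|\le s$.

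If $\psi$ is $R$-spanned, there are $h_1=1,h_2,\ldots,h_R\in Q$ and matrices $U_x\in\{-1,0,1\}^{R\times R}$ such that
\begin{equation}
\label{eq:type}
\psi(h_jxv)=\sum_kU_x(j,k)\,\psi(h_kv)\qquad\text{for all $x\in\Sigma$, $j\le R$, and $v\in V$.}
\end{equation}
There are at most $2^{mR}3^{sR^2}$ choices for the $h_j$ and $U_x$. Fix one. Let $\Psi$ be the group of all characters satisfying~\eqref{eq:type}, and let $\Psi_0$ consist of those with $|Q|\psi=0$. If $h\in Q$ is a product of $l$ elements of $\Sigma$, then iterating~\eqref{eq:type} shows that $\psi\circ h$ is an integer combination of the $\psi\circ h_j$, whose coefficients have absolute sum at most $R^l$.

In particular, the conjugates of any $\psi\in\Psi_0$ generate a group of order at most $|Q|^R$. Their common kernel is a normal subgroup of $G$ of index at most $2^{m(R+1)}$. By (F1), $|\Psi_0|\le2^{Csm^2R^2}$. It remains to bound $[\Psi:\Psi_0]$.

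Choose a representative $r(h)\in G$ for each $h\in Q$. For $x\in G$, define
\[
v_x=\sum_{h\in Q}\bigl[x\,r(h)\,r(xh)^{-1}\bigr]\in V\,,
\]
where the brackets denote the map $N\to V$. Then $v_{xy}=v_x+xv_y$ for all $x,y\in G$, and $v_y=|Q|\,[y]$ for $y\in N$. So for each $\psi$, the rule
\[
(x\cdot f)(h)=e^{2\pi i\psi(h^{-1}v_x)}f(x^{-1}h)
\]
defines a unitary representation of $G$ on the functions $f:Q\to\C$. In it, $N$ acts diagonally by the conjugates of $|Q|\psi$. If it has a nonzero invariant vector, then $|Q|\psi=0$. Let $u$ be the constant unit vector, and associate with each $\psi\in\Psi$ the $R|\Sigma|$ coordinates $\psi(h_jv_x)$, for $j\le R$ and $x\in\Sigma$.

Suppose first that $s=\tbest(G)$. After $m+1$ steps, the random walk on $Q$ driven by $\Sigma$ is within $2^{-m-1}<1/|Q|$ of uniform at every point. So every element of $Q$ is a product of $m+1$ elements of $\Sigma$. If all the coordinates of $\psi$ are within $1/(20R^{m+1})$ of zero, it follows that $\psi(hv_x)$ is within $1/20$ of zero for all $h\in Q$ and $x\in\Sigma$. Then $\Real\inner{x\cdot u}u\ge\cos(\pi/10)>1/2$ for all $x\in\Sigma$. By the choice of $\Sigma$ there is a nonzero invariant vector, and so $\psi\in\Psi_0$. Cutting each circle into $20R^{m+1}$ equal arcs, we conclude that $[\Psi:\Psi_0]\le(20R^{m+1})^{Rs}\le2^{CsmR^2}$.

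In the other case, $s=|\Sigma|\log q(G)$, and each coordinate takes at most $q(G)$ values. If all the coordinates of $\psi$ vanish, then $u$ is itself invariant and $\psi\in\Psi_0$. So $[\Psi:\Psi_0]\le q(G)^{R|\Sigma|}=2^{Rs}$.
\end{proof}

We can now count representations by width. Sabatini~\cite{Sab23} and Jezernik~\cite{Jez26} use Clifford theory in a similar way to count them by dimension. That count can be exponential in the dimension, and so doubly exponential in $R$, even when $s$ is bounded.

\begin{lemma}
\label{lem:count}
For every integer $R\ge1$, at most $2^{C(sR^6+R\log n)}$ nontrivial $\rho\in\wG$ have $R(\rho)\le R$.
\end{lemma}

\begin{proof}
Given such a $\rho$, let $\tilde A\le N\le\tilde D$ be the preimages in $G$ of $A\le AE\le D$. Choose $\tau\in X$, and an irreducible constituent $\sigma$ of the restriction of $\rho$ to $D$ that contains $\tau$. Let $\theta$ be the weight by which $A$ acts in both. Let $b$ be the exponent of $D/AE$, and put
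\[
\psi=(\det\sigma)^b\qquad\text{and}\qquad k=b\,d_\sigma\le2^{CR^2}\,.
\]
Then $\psi$ restricts to $\theta^k$ on $A$.

We claim that $\psi$, viewed as a character of $\tilde D$, is $R$-spanned. Write the weights of Lemma~\ref{lem:structure}(a) as conjugates $\theta_i=\theta^{\gamma_i}$. Any conjugate $\theta^\gamma$ is a signed product $\prod_i\theta_i^{a_i}$. The linear character $(\det\sigma)^\gamma\prod_i((\det\sigma)^{\gamma_i})^{-a_i}$ of $D$ is then trivial on $A$, and it is trivial on the perfect group $E$. Its $b$th power is therefore trivial, which proves the claim.

Record the subgroups $N$ and $\tilde D$, the integer $k$, the character $\psi$, and the projective representation of $N$ defined by $\tau$. By Lemma~\ref{lem:structure} and (F1), there are at most $2^{CsR^6}$ choices for $N$, $\tilde D$, and $k$. By Lemma~\ref{lem:characters} with $m=R^2$, there are then at most $2^{CsR^6}$ choices for $\psi$. By Lemma~\ref{lem:structure}(b), the projective representation is a tensor product of at most $R$ irreducible projective representations of nonabelian simple quotients of $N$, each of dimension at most $2^R$. At most $n$ normal subgroups of $N$ have such a quotient, since $N$ maps onto the direct product of these quotients. By (F2), there are at most $(Cn4^R)^R$ choices for the projective representation.

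Now fix $\rho$, and suppose that $\rho'$ has the same record. We mark the objects belonging to $\rho'$ with primes. Then $\tau'\cong\phi\otimes\tau$ for a linear character $\phi$ of $N$. Let $N_0=\tilde A\cap\tilde A'$, a normal subgroup of $G$. The group $N/N_0$ is a subdirect product of nonabelian simple groups, and hence perfect. So a linear character of $N$ is determined by its restriction to $N_0$.

On $N_0$ we have $\phi=\theta'/\theta$, and so $\phi^k=\psi/\psi=1$. By Lemma~\ref{lem:structure}(a), the conjugates of $\theta'/\theta$ lie in an abelian group with at most $2R$ generators. Thus the conjugates of $\phi$ generate a group of order at most $k^{2R}\le2^{CR^3}$, and their common kernel is a normal subgroup of index at most $2^{CR^3}$ in $G$. By (F1), there are at most $2^{CsR^6}$ possibilities for $\phi$, and hence for $\tau'$. Finally, by Frobenius reciprocity, at most $[G:N]\le2^{CR^3}$ irreducible representations of $G$ contain a given $\tau'$.
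\end{proof}

These lemmas and the two tail bounds now give the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eps<1$, and it suffices to bound the expectation by $3\eps$. Let $K=\lceil4n/t\rceil$, and let $r=C_\eps K\log2K$ be the threshold for $\log d$ in Proposition~\ref{prop:high}. By Lemma~\ref{lem:length}, every $\rho$ with $\log d_\rho<r$ has $\ell(\rho(G))\le\ell$, where
\[
\ell=C\min\{(\log n)^2,r^2\}\ge1\,.
\]
Put $\eta=\eps/\ell$.

We first check that, if the constant in the theorem is large enough, then
\begin{equation}
\label{eq:enough}
t\ge C'\ell^6s^{1/6}n^{5/6}
\end{equation}
for any prescribed $C'=C'(\eps)\ge1$. Under the first bound on $t$, this follows from $\ell\le C(\log n)^2$. Under the second, recall that $s\le Cn$ by the Alon--Roichman theorem, so $K\le C(n/s)^{1/84}$. Since $\ell^6\le Cr^{12}\le C_\eps K^{13}$, we have
\[
\ell^6s^{1/6}n^{5/6}\le C_\eps\,(n/s)^{13/84}\,(s/n)^{14/84}\,n=C_\eps\,s^{1/84}n^{83/84}\,,
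\]
and~\eqref{eq:enough} follows again. In turn, \eqref{eq:enough} gives $K\le5n^{1/6}$ and $r\le C_\eps n^{5/6}$. For large $C'$, the lower bound on $t$ in Proposition~\ref{prop:high} therefore holds, and so does the one in Proposition~\ref{prop:low} whenever $\log d_\rho<r$.

Consider the representations with $\log d_\rho\ge r$. We have $\sum_\rho d_\rho\le2^n$ and $Kt\ge4n$. By Proposition~\ref{prop:high}, the probability that one of them has $\lambda(\rho)>2\eps$ is at most $C_\eps2^{n-Kt}\le C_\eps2^{-3t/4}\le\eps/2$.

Now consider the nontrivial representations with $\log d_\rho<r$. There are at most $2^n$ of them, and $\min\{n,sR^6\}\le Rs^{1/6}n^{5/6}$. By Lemma~\ref{lem:count}, at most $2^{CRs^{1/6}n^{5/6}}$ of them have width $R$. By Proposition~\ref{prop:low} and~\eqref{eq:enough}, the probability that one of them has $\lambda(\rho)>\lambda(\pi_\rho)+\eta$ is at most
\[
\sum_{R\ge1}4\cdot2^{R\,(Cs^{1/6}n^{5/6}-c\eta^6t)}\le\eps/2\,.
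\]
If none does, then~\eqref{eq:descent} and induction on $\ell(\rho(G))$ give $\lambda(\rho)\le\eta\,\ell(\rho(G))\le\eps$ for all of them.

Thus $\max_{\rho\ne1}\lambda(\rho)\le2\eps$ with probability at least $1-\eps$. This maximum never exceeds $1$, so its expectation is at most $3\eps$.
\end{proof}

\end{document}
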